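# The Age of the Equilibrium Memory in a Bounded Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network with bounded synapses remembers recent patterns better than old ones, so one may expect it to hold the most recent pattern at equilibrium. We show that this fails with a probability that stays positive in the thermodynamic limit. We work with Parisi's clipping rule itself, in its stationary regime, at any fixed temperature $0<T<1$ and for any fixed synaptic bound below a threshold $A_0(T)$. The Gibbs measure then condenses on a single pattern, up to sign, and the replica symmetric equations hold for it. The age of this pattern converges in law to the maximizer of $G_\mu-\kappa\ell_\mu$, where the $G_\mu$ are independent standard Gaussians, $\ell_\mu$ is the mean range of a random walk of $\mu$ steps, and $\kappa$ is explicit. The convergence holds jointly along the learning stream. In particular, a memory that has been displaced by a newer one can return to equilibrium without being presented again.

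## 1 Introduction

The Hopfield network [1] loses all its memories when too many patterns are stored [2]. Parisi [3] avoided this collapse by clipping the couplings at a bound $A$, so that new patterns gradually overwrite old ones. Van Hemmen, Keller and Kühn [4] analyzed the resulting Hopfield-Parisi model within the replica theory of nonlinear networks [5], and Marinari [6] studied it by simulation. Recently Lepre [7] described it as an age-weighted Hopfield model superimposed on a Sherrington-Kirkpatrick spin glass, and solved its replica symmetric equations at finite temperature.

In these works a target pattern is chosen by hand, and one asks whether it can be retrieved. We ask instead which pattern the network chooses when no target is prescribed. The free energy per neuron cannot tell, since all patterns of age $o(N)$ have the same limiting weight.

For the standard Hopfield model this is the problem of the relative weights of the retrieval states. It was solved by Külske [8] for finitely many patterns. Bovier and Mason [9] treated $M$ patterns with $M^2\ln M=o(N)$, and found that one pair of states dominates. At small extensive load, the Gibbs measure concentrates near the patterns [10], and a state selected by a field or by conditioning is replica symmetric [11, 12]. More recently, the limiting free energy has been identified at every load and temperature [13], and its fluctuations have been determined for a wide class of models at high temperature [14]. All these results concern exchangeable patterns and unclipped couplings. Here the load is extensive, the patterns are ordered, and the couplings are nonlinear functions of the whole stream.

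Our first result is an exact formula for the weights. The pattern of fixed age $\mu$ is lighter than the newest one by about $\ell_\mu/(2A\sqrt N)$, where $\ell_\mu=0,1,\frac32,2,\dots$ is the mean range of a simple random walk.

Our second result concerns a single retrieval state, for $0<T<1$ and $A<A_0(T)$. We prove the replica symmetric equations for the clipped couplings, with no Gaussian replacement and no self-averaging assumption. We also show that the log-partition function of the state varies from one pattern to another by a Gaussian term of order $\sqrt N$, whose variance we compute.

Our third and main result, in the same range, comes from comparing the two. One step of aging costs a state an amount of order $\sqrt N$, which is also the order of its random advantage over the other states. Neither effect prevails, and the age of the equilibrium memory has a nondegenerate limit law. To our knowledge this law has not been considered before, even heuristically.

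The paper is organized as follows. Section 2 defines the model and Section 3 computes the weights. Section 4 states and proves the main theorem, and Section 5 discusses it. The longer estimates are proved in the Appendix.

## 2 The model

We consider $N$ neurons $\sigma\in\{-1,1\}^N$ and independent uniform patterns $\xi^0,\xi^1,\ldots\in\{-1,1\}^N$, labeled by age. We fix $A>0$, put $L:=\lfloor A\sqrt N\rfloor$, and measure the couplings in units of the learning increment $N^{-1/2}$. With $f(u):=\max\{-L,\min\{u,L\}\}$, Parisi's rule reads
$$J^{[\mu]}_{ij}=f\big(J^{[\mu+1]}_{ij}+\xi^\mu_i\xi^\mu_j\big)\quad(i\ne j),\qquad J^{[\mu]}_{ii}=0,\tag{1}$$
where $J^{[\mu]}$ is the synaptic matrix as it was $\mu$ presentations ago.

We work in the stationary regime, in which the stream extends to the infinite past. A run of $2L$ equal signs saturates a coupling, so (1) almost surely has a unique solution. The present couplings $J:=J^{[0]}$ are of the form $J_{ij}=F(s_{ij})$, with $s_{ij}:=(\xi^\mu_i\xi^\mu_j)_{\mu\ge0}$, and each is uniform on $\{-L,\dots,L\}$.

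We write $\omega_\beta$ for the Gibbs average at $\beta=1/T$, with weight $\exp(\frac{\beta}{2N}\sigma^TJ\sigma)$. The overlaps are $m_\mu(v):=\xi^\mu\cdot v/N$ and $m_\mu:=m_\mu(\sigma)$, and $q_{12}:=\sigma^1\cdot\sigma^2/N$ for two replicas.

For a function $\phi$ of a uniform sign sequence $s=(s_0,s_1,\dots)$, let $[\phi]$ be the matrix with entries $\phi(s_{ij})$ and zero diagonal. Thus $J=[F]$ and $[s_\mu]=\xi^\mu\xi^{\mu T}-I$, while $[s_\mu\phi]$ is the conjugate of $[\phi]$ by $\mathrm{diag}(\xi^\mu)$. The entries of any one row of $[\phi]$ are independent.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, and $\circ$ is the componentwise product. The constants $C_0,c_0$ are absolute, $C_\beta$ depends only on $\beta$, and $C,c$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-N^c}$ for large $N$, uniformly in the ages involved.

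## 3 From the learning rule to the weights

### 3.1 The weights at finite age

As in [5, 7], we expand $F$ on the characters $\chi_\rho(s):=\prod_{\mu\in\rho}s_\mu$, with weights $\Lambda_\rho:=\mathbb E[F\chi_\rho]$ and $\Lambda_\mu:=\Lambda_{\{\mu\}}$. Let $R_\mu$ be the range (maximum minus minimum) of the walk with steps $s_0,\dots,s_{\mu-1}$, and let $\ell_\mu:=\mathbb ER_\mu\sim\sqrt{8\mu/\pi}$.

**Lemma 1.** *If $\mu$ is the largest element of $\rho$, then*
$$\Lambda_\rho=\frac{\mathbb E\big[(2L-R_\mu)_+\,\chi_{\rho\setminus\{\mu\}}\big]}{2L+1}.\tag{2}$$
*In particular $|\Lambda_\rho|\le1/(2L+1)$ for $|\rho|\ge2$. Moreover, if $|\varphi|\le1$, the nonconstant coefficients of $\varphi(F)$ are at most $1/L$ in modulus.*

*Proof.* Let $T_\mu$ be the composition of the last $\mu$ updates. Then $F=T_\mu(f(U+s_\mu))$, with $U$ uniform and independent of $s_0,\dots,s_\mu$. For any function $\varphi$, summing over $U$ gives
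$$\mathbb E\big[s_\mu\,\varphi(f(U+s_\mu))\big]=\frac{\varphi(L)-\varphi(-L)}{2L+1}.$$
Applied to $u\mapsto\varphi(T_\mu(u))$, this proves the last claim.

The gap between the trajectories started at $\pm L$ shrinks by one whenever the unclipped walk visits a new site, until they meet. Hence $T_\mu(L)-T_\mu(-L)=(2L-R_\mu)_+$, which gives (2). Flipping one step changes $R_\mu$ by at most $2$, which gives the bound for $|\rho|\ge2$. ∎

The weights $\Lambda_\mu$ thus decrease with age, and
$$1-\Lambda_\mu=\frac{1+\ell_\mu}{2L+1}\quad(\mu\le2L),\qquad 1-\Lambda_\mu\ge c_0\min\{\sqrt\mu/L,1\}\quad(\text{all }\mu).\tag{3}$$
By Donsker's theorem $\Lambda_{\lfloor xN\rfloor}$ converges to a function of $x/A^2$. This is the profile of [4, 7],
$$\Lambda(x)=\frac8{\pi^2}\sum_{n\text{ odd}}\frac{e^{-n^2\pi^2x/8A^2}}{n^2}.$$

### 3.2 The residual couplings

Let $\partial_\mu F:=\frac12(F|_{s_\mu=1}-F|_{s_\mu=-1})$. It lies in $[0,1]$, has mean $\Lambda_\mu$, and vanishes if $R_\mu\ge2L$. Revealing the patterns in their order of presentation gives the martingale representation
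$$F=\sum_\mu s_\mu\psi_\mu,\qquad\psi_\mu:=\mathbb E[\partial_\mu F\mid s_{\mu+1},s_{\mu+2},\dots].\tag{4}$$
Here $\psi_\mu$ is a function of the coupling $\mu+1$ presentations ago, and
$$0\le\psi_\mu\le\mathbb P(R_\mu<2L)\le b_\mu:=C_0e^{-c_0\mu/L^2}.$$
Ages above $N^2$ therefore give exponentially small contributions to all weighted sums, and we discard them without comment. Since $\sum_\mu\mathbb E\psi_\mu^2=\mathbb EF^2$,
$$\frac1N\sum_\mu\big(\mathbb E\psi_\mu^2-\Lambda_\mu^2\big)\to\sigma_\eta^2:=\frac{A^2}3-\int_0^\infty\Lambda(x)^2dx.\tag{5}$$

**Lemma 2.** *Each of the following holds w.o.p.*

*(i) If $|\phi|\le1$, $\mathbb E\phi=0$ and all coefficients of $\phi$ are at most $1/L$ in modulus, then $\|[\phi]\|\le N^{3/5}$. The same bound holds on $2N$ neurons.*

*(ii) If $|\phi|\le C$ and $\mathbb E|\phi|\le p$, with $p\ge cN^{-1/2}$, then $\|[\phi]\|\le2Np$, $\|[\phi]\|_2^2\le CN^2p$ and $\mathbf 1^T[\phi]\mathbf 1=N^2(\mathbb E\phi+o(p))$.*

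*(iii) The residual matrix $\eta:=J-\sum_\mu\Lambda_\mu[s_\mu]$ satisfies $\|\eta\|\le C_0AN$.*

The proof is in Appendix A.1. By Lemma 1, part (i) applies to $(\psi_\mu-\Lambda_\mu)/b_\mu$, to $(\psi_\mu^2-\mathbb E\psi_\mu^2)/b_\mu^2$ and to $\partial_\mu F-\Lambda_\mu$.

## 4 Analytical results

### 4.1 Order parameters and the law of the age

Fix $\beta>1$. Let $m_\beta>0$ solve $m=\tanh\beta m$, so that $\beta(1-m_\beta^2)<1$. With $\theta$ a standard Gaussian and $g:=\beta(\bar m+\sqrt r\,\theta)$, the replica symmetric equations of [5, 7] are
$$\bar m=\mathbb E\tanh g,\quad\bar q=\mathbb E\tanh^2g,\quad r=\bar q\,\mathcal R,\quad\mathcal R:=\sigma_\eta^2+\int_0^\infty\frac{\Lambda(x)^2\,dx}{[1-\beta(1-\bar q)\Lambda(x)]^2}.\tag{6}$$
Near $\bar q=m_\beta^2$, the factor $\mathcal R$ is $A^2$ times a smooth function of $\bar q$. At $A=0$ the solution $(m_\beta,m_\beta^2)$ is nondegenerate. By the implicit function theorem, for small $A$ there is a unique solution $(\bar m,\bar q)$ in a neighborhood of this point that depends only on $\beta$. For this solution we set
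$$\Sigma^2:=\operatorname{Var}(\ln\cosh g)-\frac{\beta^2r\bar q}2,\qquad\kappa:=\frac{\beta\bar m^2}{4A\Sigma}.\tag{7}$$
The variance is at least $(\mathbb E[\theta\ln\cosh g])^2=\beta^2r\bar m^2$, so $\Sigma>0$ for small $A$.

We call *equilibrium age* the smallest maximizer $\mu_*$ of $\Lambda_\mu\,\omega_\beta(m_\mu^2)$. We write $\mu_*(n)$ for the same quantity $n$ presentations ago, with ages counted at that time.

**Theorem.** *For every $\beta\in(1,\infty)$ there is $A_0(\beta)>0$ such that, for fixed $A\in(0,A_0)$ and $N\to\infty$, the following holds.*

*(i) The Gibbs measure condenses on a single pattern:*
$$\mathbb E\,\omega_\beta\Big(\big||m_{\mu_*}|-\bar m\big|+\big||q_{12}|-\bar q\big|+\sup_{\nu\ne\mu_*}\Lambda_\nu|m_\nu|\Big)\to0.$$

*(ii) With $G_0,G_1,\dots$ independent standard Gaussians,*
$$\big(\mu_*(n)\big)_{n\ge0}\ \Longrightarrow\ \Big(\operatorname*{arg\,max}_{\mu\ge0}\ \{G_{n+\mu}-\kappa\ell_\mu\}\Big)_{n\ge0}\tag{8}$$
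*in the sense of finite dimensional distributions.*

**Corollary.** *Under the same assumptions:*

*(a) Every age has a positive limiting probability $p_\mu$ of being the equilibrium age, and $\ln p_\mu\sim-4\kappa^2\mu/\pi$ as $\mu\to\infty$.*

*(b) The limiting probability that a given pattern is not the equilibrium memory at any of the ages $0,\dots,n$ is bounded below by a positive constant independent of $n$.*

*(c) With positive limiting probability a pattern is the equilibrium memory, is displaced at the next presentation, and returns at the following one.*

**Remark 1.** The continuum weights $\Lambda(\mu/N)$ used in the effective Hamiltonian of [7] would replace $\ell_\mu$ by $\sqrt{8\mu/\pi}$, for instance $\ell_1=1$ by $1.60$. The law (8) thus retains the discreteness of the synaptic walk in the thermodynamic limit.

### 4.2 The retrieval states

We first choose $\gamma>0$ with $\beta(1-m_\beta^2+3\gamma)<1$. We then choose $\delta>0$ such that $\delta\ln(e/\delta)/\gamma$ is sufficiently small, and $m_-\in(0,m_\beta)$ with
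$$4\beta^2m_\beta(m_\beta-m_-)\le\gamma^2\delta.$$
Finally we choose $\epsilon$, $\epsilon_1$ and $A_0$ in this order, each sufficiently small in terms of the previous ones. We write $o_\epsilon(1)$ and $o_A(1)$ for quantities whose limsup in $N$ vanishes with $\epsilon$, respectively with $A$.

For a symmetric matrix $M$ with zero diagonal and $\zeta\in\{-1,1\}^N$, put $m:=\zeta\cdot\sigma/N$ and
$$\Phi(M,\zeta):=\ln\sum_\sigma\exp\Big(\frac\beta2\sigma^TM\sigma-N(m_--m)_+\Big).$$
The corresponding probability measure $\omega$ is the *state* of $(M,\zeta)$, and $\bar\sigma:=\omega(\sigma)$ is its mean. We call the pair *admissible* if
$$-\epsilon I\preceq M\preceq(1+\epsilon)I,\qquad\zeta^TM\zeta\ge(1-\epsilon)N,$$
and every principal submatrix of $M$ of size at most $\delta N$ has norm at most $\gamma$. These conditions are convex in $M$.

The next two lemmas are proved in Appendices A.2 and A.3. They adapt the localization of [10] and the local convexity method of [11] to the clipped couplings.

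**Lemma 3.** *The following holds w.o.p.*

*(i) The pair $(M,\xi^\mu)$ is admissible whenever $\Lambda_\mu\ge1-\epsilon/4$ and $\|NM-J+w[s_\nu]\|\le\epsilon N/4$ for some $\nu\ne\mu$ and $w\in[0,\Lambda_\nu]$.*

*(ii) With $\mathcal Y:=\{\mu:\Lambda_\mu\ge1-\epsilon_1\}$, one has $\omega_\beta(\max_{\mu\in\mathcal Y}|m_\mu|<m_-)\le e^{-cN}$.*

**Lemma 4.** *For large $N$, the state of an admissible pair satisfies $\omega(2m\le m_-+m_\beta)\le e^{-cN}$, $|\bar\sigma-m_\beta\zeta|\le o_\epsilon(1)\sqrt N$, and*
$$\omega\big(e^{v\cdot(\sigma-\bar\sigma)}\big)\le e^{C|v|^2}\quad\text{for all }v\in\mathbb R^N.\tag{9}$$
*The constants depend only on $\beta$ and $\epsilon$.*

In particular the covariance matrix of $\omega$ has bounded norm. The entropy inequality $\omega'(Y)\le\mathrm{KL}(\omega'|\omega)+\ln\omega(e^Y)$ and (9) give, for any probability measure $\omega'$,
$$|\omega'(\sigma)-\bar\sigma|^2\le C\,\mathrm{KL}(\omega'|\omega).\tag{10}$$

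**Lemma 5.** *Let $(M,\zeta)$ and $(M+E,\zeta)$ be admissible, with states $\omega,\omega'$ and means $\bar\sigma,\bar\sigma'$. Then, with $C=C(\beta,\epsilon)$,*
$$\Big|\Phi(M+E,\zeta)-\Phi(M,\zeta)-\frac\beta2\bar\sigma^TE\bar\sigma\Big|+\mathrm{KL}(\omega'|\omega)+|\bar\sigma'-\bar\sigma|^2\le C\big(|E\bar\sigma|^2+\|E\|_1\big).$$

*Proof.* Put $d:=|\bar\sigma'-\bar\sigma|$. Both covariance matrices are bounded, so
$$\mathrm{KL}(\omega'|\omega)+\mathrm{KL}(\omega|\omega')=\frac\beta2(\omega'-\omega)(\sigma^TE\sigma)\le C\big(|E\bar\sigma|\,d+\|E\|d^2+\|E\|_1\big).$$
If $\|E\|$ is below a small constant, (10) yields $d^2\le C(|E\bar\sigma|^2+\|E\|_1)$. In general $\|E\|\le2$. We then cut the segment from $M$ to $M+E$ into a bounded number of short pieces and iterate, using $|E\bar\sigma'|\le|E\bar\sigma|+2d$.

Inserting the bound on $d$ into the display controls both entropies. Finally, the difference of the two values of $\Phi$ equals $\frac\beta2\omega(\sigma^TE\sigma)+\mathrm{KL}(\omega|\omega')$. ∎

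### 4.3 The reference state and its fluctuations

Let $\zeta$ be a fresh uniform pattern, added to $J$ without clipping:
$$M(\zeta):=\frac{J+\zeta\zeta^T-I}N,\qquad\Phi^\circ(J,\zeta):=\Phi(M(\zeta),\zeta).$$
Clipping would affect only saturated couplings. By Lemma 2(ii), $NM(\zeta)$ is therefore within $O(\sqrt N)$ in norm of the stationary matrix obtained by learning $\zeta$. By Lemma 3(i), the pair is admissible w.o.p. We call its state the *reference state*.

**Proposition 6.** *Fix $t\in[0,1]$. Let $(\zeta^1_i,\zeta^2_i)_{i\le N}$ be i.i.d. pairs of uniform signs with correlation $t$, independent of the stream, and let $\bar\sigma^1,\bar\sigma^2$ be the means of the two reference states. Then, in probability, $\max_{\nu\le N^2}|m_\nu(\bar\sigma^a)|\to0$, and the empirical law over $i$ of $(\zeta^a_i,\bar\sigma^a_i)_{a=1,2}$ converges to the law of*
$$\big(\zeta^a_1,\ \tanh g^a\big)_{a=1,2},\qquad g^a:=\beta\bar m\zeta_1^a+u^a.$$
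*Here $(u^1,u^2)$ is an independent centered Gaussian pair with variances $\beta^2r$. Its covariance $c_t$ is the unique solution of*
$$c_t=\beta^2\mathcal R\,\mathbb E[\tanh g^1\tanh g^2].\tag{11}$$

The proof, by the cavity method, is in Appendices A.4 and A.5. As a function of $c_t$, the right side of (11) maps $[-\beta^2r,\beta^2r]$ into itself with Lipschitz constant at most $\beta^2\mathcal R<1$. Hence $c_t$ is unique and Lipschitz in $t$. It equals $0$ at $t=0$ and $\beta^2r$ at $t=1$.

**Proposition 7.** *The conditional law given $J$ of $Y:=N^{-1/2}(\Phi^\circ-\mathbb E_\zeta\Phi^\circ)$ converges in probability to $\mathcal N(0,\Sigma^2)$.*

The variance has the same form as for the Sherrington-Kirkpatrick model in a field [15]. The proof is a discrete version of the argument by Stein's method used for that model in [16].

*Proof.* Let $\partial_i$ denote half the difference between the values at $\zeta_i=1$ and $\zeta_i=-1$. Flipping $\zeta_i$ changes the quadratic term by $-2\beta\zeta_i\sigma_im+O(1/N)$. It changes the penalty by at most $2$, and only when $m\le m_-+2/N$. Thus $|\partial_i\Phi^\circ|\le C$ always. By Lemma 4 and Proposition 6, uniformly in $i$ and in probability,
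$$\partial_i\Phi^\circ=-\frac{\zeta_i}2\ln\big(\cosh2\beta\bar m-\zeta_i\bar\sigma_i\sinh2\beta\bar m\big)+o(1).$$
For $\bar\sigma_i=\tanh(\beta\bar m\zeta_i+u)$, the main term equals
$$d(u):=\tfrac12\big[\ln\cosh(u+\beta\bar m)-\ln\cosh(u-\beta\bar m)\big].$$

Let $\varphi$ have bounded first and second derivatives, and let $\mathbb E_t$ average over the pair of Proposition 6. Expanding on the characters and using $\partial_iY=O(N^{-1/2})$,
$$\mathbb E_\zeta[Y\varphi(Y)]=\int_0^1\mathbb E_t\Big[\varphi'(Y(\zeta^1))\,\frac1N\sum_i\partial_i\Phi^\circ(\zeta^1)\,\partial_i\Phi^\circ(\zeta^2)\Big]dt+O\Big(\frac{\|\varphi''\|_\infty}{\sqrt N}\Big).$$
The normalized sum is bounded and converges in probability to $S(t):=\mathbb E[d(u^1)d(u^2)]$. Stein's lemma gives a Gaussian limit of variance $\int_0^1S(t)\,dt$.

To compute it, let $\mathcal F(t,c):=\mathbb E[\ln\cosh g^1\,\ln\cosh g^2]$ when the covariance is $c$. Along $c=c_t$ we have $\partial_t\mathcal F=S(t)$. Gaussian integration by parts and (11) give $\partial_c\mathcal F=c_t/(\beta^2\mathcal R)$. Therefore
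$$\int_0^1S(t)\,dt=\mathcal F(1,\beta^2r)-\mathcal F(0,0)-\frac{(\beta^2r)^2}{2\beta^2\mathcal R}=\Sigma^2.\qquad∎$$

### 4.4 The competition among ages

We return to the clipped network and set $\Phi_\mu:=\Phi(J/N,\xi^\mu)$. The matrix of rejected updates has norm of order $\sqrt N$, the very scale we must resolve, so its effect has to be computed.

**Proposition 8.** *For fixed $\mu<k$, in probability,*
$$\Phi_\mu=\Phi^\circ(J^{[k]},\xi^\mu)-\frac{\beta\bar m^2}{4A}(1+\ell_\mu)\sqrt N+o(\sqrt N).\tag{12}$$
*Moreover, the means of the two states are at distance $o(\sqrt N)$.*

*Proof.* All estimates are in probability. Write $J=J^{[k]}+\sum_{\nu<k}[s_\nu]-[\phi]$. The function $\phi$ is bounded by $k$, and vanishes unless the coupling $k$ presentations ago was within $k$ of $\pm L$. By Lemma 2(ii),
$$\|[\phi]\|\le C\sqrt N,\qquad\|[\phi]\|_2^2\le CN^{3/2}.\tag{13}$$
Let $\bar\sigma$ be the mean of the reference state built on $(J^{[k]},\xi^\mu)$. It is independent of the other $\xi^\nu$ with $\nu<k$, so $\xi^\nu\cdot\bar\sigma=O(\sqrt N)$ for these. Lemma 5 applies with $|E\bar\sigma|=O(1)$ and $\|E\|_1=O(N^{1/4})$. It gives the claim on the means, together with
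$$\Phi_\mu=\Phi^\circ(J^{[k]},\xi^\mu)-\frac\beta{2N}\bar\sigma^T[\phi]\bar\sigma+O(N^{1/4}).$$

Given $(J^{[k]},\xi^\mu)$, the entries of $[\phi]$ above the diagonal are pairwise independent. At a cost $O(N^{3/4})$ in the quadratic form, we may thus replace $\phi$ by its conditional mean $\phi_0+s_\mu\phi_1$. The matrices $[\phi_0]$ and $[\phi_1]$ depend only on $J^{[k]}$ and satisfy (13). Moreover $\mathbb E\phi_1=\mathbb E[s_\mu\phi]=1-\Lambda_\mu$. We claim that
$$|Ky|=o(N)\quad\text{for }K\in\{[\phi_0],[\phi_1]\},\quad y\in\{\bar\sigma,\ \xi^\mu\circ\bar\sigma-\bar m\mathbf 1\}.\tag{14}$$
Granting this, $\bar\sigma^T[\phi]\bar\sigma=\bar m^2\mathbf 1^T[\phi_1]\mathbf 1+o(N^{3/2})$, and (12) follows from Lemma 2(ii) and (3).

To prove (14), let $\Pi$ project on the eigenvectors of $K$ with eigenvalue larger than $N^{0.4}$ in modulus. By (13) its rank is at most $CN^{0.7}$, and it suffices to show that $|\Pi y|^2=o(N)$. We use the following form of concentration on a product of $N$ probability spaces [19]: if two sets are at Hamming distance at least $d$, then
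$$\mathbb P(\mathcal S)\,\mathbb P(\mathcal S')\le e^{-d^2/N}.\tag{15}$$

Fix $J^{[k]}$, and let $y'$ be built from an independent copy of $\xi^\mu$. Changing $d$ entries of the target changes the exponent by at most $Cd$. By (10), it changes $y$ by at most $C\sqrt d$ when the pairs are admissible.

For a unit vector $v$, cut the range of $v\cdot y$ into intervals of length $N^{0.45}$. Then (15) gives
$$\mathbb P\big(|v\cdot(y-y')|>2N^{0.45},\ \text{both pairs admissible}\big)\le CNe^{-cN^{0.8}}.$$
A union bound over a $\frac12$-net of the unit sphere in the range of $\Pi$ yields $\mathbb E|\Pi(y-y')|^2=o(N)$. Since $y$ and $y'$ are conditionally i.i.d.,
$$\mathbb E|\Pi y|^2\le\tfrac12\mathbb E|\Pi(y-y')|^2+\mathbb E[y\cdot y'].$$
The last term is $o(N)$ by Proposition 6 at $t=0$. ∎

It remains to exclude the older patterns, whose number is extensive.

**Proposition 9.** $\displaystyle\lim_{k\to\infty}\limsup_{N\to\infty}\ \mathbb P\big(\Phi_\mu>\Phi_0-\sqrt N\text{ for some }\mu\in\mathcal Y,\ \mu\ge k\big)=0.$

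*Proof.* Fix $\mu\in\mathcal Y$ with $\mu\ge1$, and put $p:=1-\Lambda_\mu\le\epsilon_1$. By (3) and monotonicity, $p\ge c_0\sqrt\mu/L$ and $\Lambda_0-\Lambda_\mu\ge p/2$. Expand
$$F=F_\emptyset+s_0F_0+s_\mu F_\mu+s_0s_\mu F_{0\mu},$$
with coefficients that depend on neither $s_0$ nor $s_\mu$. Since $\partial_0F,\partial_\mu F\le1$, we have $F_\mu\le1$ and $|F_{0\mu}|\le1-F_0$. Hence $\phi:=F_\emptyset+s_0+s_\mu-F$ is bounded and satisfies $\mathbb E|\phi|\le3p$, so that $\|[\phi]\|\le6Np$ w.o.p.

For $\{\nu,\nu'\}=\{0,\mu\}$ let $M_\nu:=[F_\emptyset+s_\nu]/N$. Then $J/N=M_\nu+E$ with $E=([s_{\nu'}]-[\phi])/N$. By Lemma 3(i), both matrices are admissible with $\xi^\nu$.

The mean $\bar\sigma$ of the state of $(M_\nu,\xi^\nu)$ is independent of $\xi^{\nu'}$, so $|\xi^{\nu'}\cdot\bar\sigma|\le N^{3/5}$ w.o.p. Consequently $|E\bar\sigma|^2+\|E\|_1\le C_0Np^2+o(Np)$. By Lemmas 4 and 2(ii), and since $\mathbb E[s_\nu\phi]=1-\Lambda_\nu$,
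$$\bar\sigma^T[\phi]\bar\sigma=m_\beta^2\,\mathbf 1^T[s_\nu\phi]\mathbf 1+o_\epsilon(1)N^2p=N^2\big[m_\beta^2(1-\Lambda_\nu)+o_\epsilon(1)p\big].$$
Taking $\epsilon$ and then $\epsilon_1$ small, Lemma 5 gives, w.o.p.,
$$\Phi_\mu-\Phi_0\le\Phi(M_\mu,\xi^\mu)-\Phi(M_0,\xi^0)-\tfrac18\beta m_\beta^2Np.$$

Given the other patterns, the first two terms on the right are values of one function with bounded differences, at the independent points $\xi^\mu$ and $\xi^0$. By McDiarmid's inequality, their difference exceeds $\beta m_\beta^2Np/16$ with probability at most $e^{-cNp^2}\le e^{-c'\mu}$. This is summable in $\mu$, and $\beta m_\beta^2Np/16\ge\sqrt N$ for $\mu\ge k$ and $k$ large. ∎

### 4.5 The equilibrium memory

*Proof of the Theorem.* Given $J^{[k]}$, the variables $\Phi^\circ(J^{[k]},\xi^\mu)$ with $\mu<k$ are i.i.d. By Propositions 7 and 8, after a common random centering,
$$\Big(\frac{\Phi_\mu}{\Sigma\sqrt N}\Big)_{\mu<k}\Longrightarrow(G_\mu-\kappa\ell_\mu)_{\mu<k}.$$
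Almost surely the limiting sequence has no ties and tends to $-\infty$. Let $N\to\infty$ and then $k\to\infty$, using Proposition 9. The maximizer $\hat\mu$ of $\Phi_\mu$ over $\mathcal Y$ then converges in law to that of $G_\mu-\kappa\ell_\mu$. With probability tending to one, it leads all other ages in $\mathcal Y$ by at least $N^{1/3}$.

By Lemma 4, for $\mu\in\mathcal Y$ each of the sets $\{\pm m_\mu\ge m_-\}$ has Boltzmann weight $e^{\Phi_\mu}(1-O(e^{-cN}))$. By Lemma 3(ii), these $O(N)$ sets exhaust the Gibbs measure up to an exponentially small mass. Hence $\omega_\beta$ is within $o(1)$, in total variation, of the equal mixture of the state of $(J/N,\xi^{\hat\mu})$ and its spin flip.

For fixed $\mu$, Propositions 6 and 8 describe the mean of the state of $(J/N,\xi^\mu)$. It has overlap $\bar m+o(1)$ with $\xi^\mu$ and squared norm $(\bar q+o(1))N$. Its overlaps with the other patterns of age at most $N^2$ are uniformly small; for ages below $k$ this follows from independence. By (9), the overlaps of samples and the replica overlap concentrate on these values. This proves (i), and shows that $\mu_*=\hat\mu$ with probability tending to one.

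For finitely many times $n$, apply Proposition 8 to each $J^{[n]}$ with the same base matrix $J^{[k]}$. The term $\Phi^\circ(J^{[k]},\xi^j)$ attached to a pattern is the same at all these times, and only its age $j-n$ changes. This proves (ii). ∎

*Proof of the Corollary.* (a) We have $p_\mu\ge\mathbb P(G_\mu>\kappa\ell_\mu)\prod_\nu\mathbb P(G_\nu<\kappa\ell_\nu)$, and the product is positive. Conversely, for $\vartheta\in(0,1)$ and $\mu\ge k$,
$$p_\mu\le\mathbb P\big(G_0\ge(1-\vartheta)\kappa\ell_\mu\big)+\mathbb P\big(G_0\le\kappa\ell_k-\vartheta\kappa\ell_\mu\big)^k.$$
Take $k>\vartheta^{-2}$, then let $\mu\to\infty$ and $\vartheta\to0$. This gives $\ln p_\mu\sim-\kappa^2\ell_\mu^2/2$.

(b) The increments of $\ell_\mu$ are at most one. If $G_{j+1}-G_j>\kappa$, the pattern $\xi^j$ therefore loses to its predecessor at every age.

(c) Let $\kappa/2<G_2-G_1<\kappa$, with $G_1$ large enough to exclude all other patterns. This event has positive probability. Since $\ell_1=1$ and $\ell_2=3/2$, the winners at the successive times $n=2,1,0$ are $\xi^2,\xi^1,\xi^2$. ∎

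## 5 Conclusions

For $0<T<1$ and small bound, each pattern receives a Gaussian score when it is learned. It keeps this score and pays a deterministic penalty as it ages, and the network holds the pattern with the best balance. The first step of aging is the most expensive one, which is why an older memory can overtake a newer one. This is reminiscent of Jost's law in psychology, according to which the older of two equally strong memories decays more slowly [22].

In the range covered by the proof $\kappa$ is of order $A^{-2}$, so the newest pattern wins with a probability close to one, although not tending to one. We make no claim at $T=0$, nor that $A_0$ reaches the optimal bound $A\simeq0.35$ of [4, 7]. We conjecture that (8) holds wherever retrieval is the equilibrium phase and is replica symmetric.

## A Detailed computations

### A.1 Proof of Lemma 2

(i) We use Lemma 1 of [17] in the following form. If $Y_1,\dots,Y_n$ are i.i.d. in a separable Hilbert space, with $|Y_1|^2\le a$, and if $u\ge2n\|\mathbb EY_1Y_1^*\|$, then
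$$\mathbb P\Big(\Big\|\sum_jY_jY_j^*\Big\|\ge u\Big)\le4n^2e^{-u/48a}.$$

Consider a block of $[\phi]$ whose row and column sets are disjoint. For a column $j$ with history $\xi_j:=(\xi_j^\mu)_\mu$, let $Y_j:=\phi(\,\cdot\circ\xi_j)\in L^2$. Then $|Y_j|\le1$, and the eigenvalues of $\mathbb EY_jY_j^*$ are the squared coefficients of $\phi$. The Gram matrix of the $Y_j$ thus has norm at most $N^{0.1}$ w.o.p.

Given the column histories, this Gram matrix is the second moment matrix of the rows, which are i.i.d. A second application, with $a=2N$ and $u=4N^{1.1}$, bounds the norm of the block by $2N^{0.55}$. Repeated halving of the index set writes $[\phi]$ as a sum of $O(\ln N)$ matrices, each a direct sum of such symmetrized blocks. This proves (i).

(ii) Apply Bernstein's inequality in each row, and bound the norm by the largest absolute row sum.

(iii) We use Lindeberg's replacement method. By (4), $\eta=\sum_\mu X_\mu$ with $X_\mu:=[s_\mu(\psi_\mu-\Lambda_\mu)]$. The norm of $X_\mu$ depends only on older patterns. We set $X_\mu$ to zero if this norm exceeds $b_\mu N^{3/5}$, which w.o.p. changes nothing. Given the older patterns, the entries of $X_\mu$ above the diagonal are centered and uncorrelated, with variances at most $b_\mu^2$.

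Let $\lambda:=\pm N^{-0.95}$ and $\mathcal T(Y):=\operatorname{tr}e^{\lambda Y}$. This function is convex. By the Duhamel formula and Hölder's inequality, its second order Taylor remainder at $Y$ in a direction $X$ is at most $\|\lambda X\|^3e^{\|\lambda X\|}\mathcal T(Y)$.

Let $Z$ be symmetric with zero diagonal and independent standard Gaussian entries above it. By convexity, the second order term for $b_\mu Z$ dominates that for $X_\mu$, and $\mathcal T(Y)\le\mathbb E\mathcal T(Y+b_\mu Z)$. Therefore
$$\mathbb E_{\xi^\mu}\mathcal T(Y+X_\mu)\le\big(1+Cb_\mu^3N^{-1.05}\big)\,\mathbb E_Z\mathcal T(Y+b_\mu Z).$$
Replacing the increments from the newest to the oldest, with $b^2:=\sum_\mu b_\mu^2\le C_0L^2$, we get
$$\mathbb E\mathcal T(\eta)\le2\,\mathbb E\mathcal T(bZ)\le CNe^{C_0|\lambda|L\sqrt N}.$$
Markov's inequality concludes the proof. ∎

### A.2 Proof of Lemma 3

(i) An $n\times P$ matrix of independent signs has norm at most $\sqrt n+C_0(\sqrt P+u)$, except with probability $2e^{-u^2}$ [18, Theorem 4.6.1]. Take $P:=\lceil AN\rceil$ and $\Xi_0:=N^{-1}\sum_{\nu<P}\xi^\nu\xi^{\nu T}$. Then w.o.p. $\|\Xi_0\|\le1+C_0\sqrt A$. By a union bound, its principal submatrices of size at most $\delta N$ have norm at most $C_0(A+\delta\ln(e/\delta))\le\gamma/2$.

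The $j$-th subsequent block of $P$ patterns obeys the same norm bound and has weights at most $C_0e^{-c_0j/A}$. These blocks thus contribute at most $C_0A$ in norm to
$$\Xi:=\frac1N\sum_\nu\Lambda_\nu\xi^\nu\xi^{\nu T}\preceq\Xi_0+C_0A\,I.$$
By Lemma 2(iii), $\|J/N-\Xi\|\le C_0A$. Hence $M$ is within $\epsilon/4+C_0A$ of a matrix lying between $\Lambda_\mu\xi^\mu\xi^{\mu T}/N$ and $\Xi$. The conditions for admissibility follow.

(ii) Put $f_\beta:=\max_h\{\ln2\cosh h-h^2/2\beta\}$ and
$$V(h):=f_\beta+\frac{h^2}{2\beta}-\ln2\cosh h\ \ge\ \frac{(|h|-\beta m_\beta)^2}{C_\beta}.\tag{16}$$
Up to factors $e^{o_A(1)N}$, the Boltzmann weight is $\exp(\frac{\beta N}2\sum_{\nu<P}\Lambda_\nu m_\nu^2)$. Keeping only $\nu=0$ shows that the partition function is at least $e^{N(f_\beta-o_A(1))}$.

The vector $(m_\nu)_{\nu<P}$ lies in the ball of radius $2$, which has an $A$-net of size $e^{o_A(1)N}$. Within distance $A$ of a net point $y$,
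$$\tfrac12\sum\Lambda_\nu m_\nu^2\le\sum y_\nu m_\nu-\tfrac12|y|^2-\tfrac12\sum(1-\Lambda_\nu)y_\nu^2+C_0A.$$
Summing over $\sigma$ produces $\prod_i2\cosh\beta Y_i$, with $Y_i:=\sum_\nu y_\nu\xi_i^\nu$. The variables $\ln\cosh\beta Y_i$ are i.i.d. and sub-Gaussian. Their average is therefore w.o.p. within $o_A(1)$ of its mean, simultaneously over the net. The configurations near $y$ thus weigh at most
$$\exp N\Big(f_\beta-\mathbb EV(\beta Y_1)-\frac\beta2\sum(1-\Lambda_\nu)y_\nu^2+o_A(1)\Big).$$

Up to an exponentially small mass, only those $y$ count for which both subtracted terms are $o_A(1)$. For these, (16) and the bounded moments of $Y_1$ give
$$|y|=m_\beta+o_A(1),\qquad\operatorname{Var}(Y_1^2)=2\Big(|y|^4-\sum y_\nu^4\Big)=o_A(1).$$
So one coordinate satisfies $|y_\mu|=m_\beta+o_A(1)$, and then $1-\Lambda_\mu=o_A(1)$. ∎

### A.3 Proof of Lemma 4

Let $B:=\beta(M+\epsilon I)\succeq0$ and $h:=B^{1/2}\tau$, and let $\mathcal D\tau$ be the standard Gaussian measure on $\mathbb R^N$. Consider the weight $\mathcal W:=e^{\sigma\cdot h-Nf_\beta}\mathcal D\tau$ on pairs $(\sigma,\tau)$. The state is the normalized $\sigma$-marginal of $e^{-N(m_--m)_+}\mathcal W$.

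*Localization.* By (16), $h_i^2\le C_\beta(1+V(h_i))$. For small $\epsilon$ this gives
$$\mathcal W\big(e^{\frac12\sum V(h_i)}\big)\le e^{C_\beta\sqrt\epsilon N}\int e^{(1-\sqrt\epsilon)|h|^2/2\beta}\,\mathcal D\tau\le e^{C'_\beta\sqrt\epsilon N}.\tag{17}$$
The last step holds because $(1-\sqrt\epsilon)B/\beta$ has norm at most $1-\sqrt\epsilon/2$ and trace at most $\epsilon N$. In the other direction, Jensen's inequality on the first slice of constant $m\ge m_\beta$ gives
$$\mathcal W(m\ge m_\beta)\ge e^{-C_\beta\epsilon N}.\tag{18}$$

Let $\Omega$ be the event that $\sum V(h_i)\le\epsilon^{1/3}N$ and $|m-N^{-1}\zeta\cdot\tanh h|\le\epsilon^{1/6}$. Given $\tau$, the spins are independent with means $\tanh h_i$. By (17) and Hoeffding's inequality, $\mathcal W(\Omega^c)\le e^{-\epsilon^{1/3}N/3}$.

On $\Omega$ the vector $h$ is within $o_\epsilon(1)\sqrt N$ of $\beta m_\beta\operatorname{sign}h$. Counting the signs that disagree with $\zeta$ gives
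$$N^{-1}|h-\beta m_\beta\zeta|^2=2\beta^2m_\beta(m_\beta-m)+o_\epsilon(1).\tag{19}$$
By the choice of $m_-$, the event $\Omega\cap\{m\ge m_--\epsilon^{1/3}\}$ forces $\tau$ into the convex set
$$\mathcal C:=\{|h-\beta m_\beta\zeta|^2\le\gamma^2\delta N\}.$$
The penalized weight of $\mathcal C^c$ is therefore at most $2e^{-\epsilon^{1/3}N/3}$, which is exponentially smaller than (18).

*Convexity.* Let $\pi$ be $\mathcal W$ conditioned on $\mathcal C$. The negative log-density of $\tau$ under $\pi$ has Hessian
$$I-B^{1/2}\operatorname{diag}(\cosh^{-2}h_i)B^{1/2}.$$
On $\mathcal C$, all but $\delta N$ sites satisfy $\cosh^{-2}h_i\le1-m_\beta^2+\gamma$. The remaining sites contribute at most the norm of their principal submatrix of $B$, which is at most $\beta(\gamma+\epsilon)$. The Hessian is thus at least $1-\beta(1-m_\beta^2+3\gamma)>0$.

A uniformly log-concave measure on a convex set has Gaussian concentration for Lipschitz functions [20]. Applying this to $v\cdot\tanh h$, and Hoeffding's lemma given $\tau$, shows that $\pi$ satisfies (9) with a constant $C_\beta$.

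*Removal of the penalty.* By (17) and (18), $\pi(m\ge m_\beta)\ge e^{-C_\beta\sqrt\epsilon N}$. Concentration forces the mean of $m$ to be at least $m_\beta-C_\beta\epsilon^{1/4}$, whence $\pi(m\le m_\beta-\epsilon^{1/5})\le e^{-cN}$. So the penalty is inactive outside an exponentially small set, and $\omega$ is within $e^{-cN}$ of the $\sigma$-marginal of $\pi$ in total variation. The first two claims follow, the second by (19).

For $|v|\le c\sqrt N/4$, this comparison gives (9) with an extra factor $3$. For larger $v$ the trivial bound $e^{2|v|\sqrt N}$ suffices. Since $v\cdot(\sigma-\bar\sigma)$ is centered, the factor is removed by enlarging $C$. ∎

### A.4 The cavity field

Let $x:=(\xi_N^\nu)_\nu$ be the history of the last neuron, and set
$$W(v):=\frac1N\sum_{j<N}J_{Nj}v_j,\qquad\Gamma:=\frac1N\sum_\nu\Lambda_\nu^2\xi^\nu\xi^{\nu T}+\sigma_\eta^2I.$$

**Lemma 10.** *Let $v$ be a random vector with bounded entries and $v_N=0$. Suppose that $x$ is independent of $v$ and the other histories taken together, and that $\max_{\nu\le N^2}|m_\nu(v)|\to0$ in probability. Then $\mathbb E_xe^{iW(v)}-e^{-v^T\Gamma v/2N}\to0$ in probability.*

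*Proof.* By (4), $W(v)=\sum_\nu x_\nu d_\nu$, where
$$d_\nu:=\frac1N\sum_j\psi_{\nu j}\xi_j^\nu v_j,\qquad\psi_{\nu j}:=\psi_\nu(s_{Nj}).$$
Each $d_\nu$ depends on $x$ only through older entries. By the martingale central limit theorem [21], it suffices to show that, in probability,
$$\sum_\nu d_\nu^2-\frac{v^T\Gamma v}N\to0,\qquad\max_\nu|a_\nu|\to0,\quad\text{where }a_\nu:=d_\nu-\Lambda_\nu m_\nu(v).\tag{20}$$

The vector $v$ may depend on the other histories, so we need a uniform argument. Replace $x$ by $N$ independent copies, indexed by $l$. The failure probability in (20) is the expected fraction of failing copies. It is therefore enough to show that w.o.p. this fraction is small for all $v\in[-1,1]^{N-1}$ at once.

By Lemma 2(i), the matrices $(\psi^l_{\nu j}-\Lambda_\nu)_{lj}$ and $((\psi^l_{\nu j})^2-\mathbb E\psi_\nu^2)_{lj}$ have norms at most $b_\nu N^{3/5}$ and $b_\nu^2N^{3/5}$. By (5), the first quantity in (20) equals
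$$\frac1{N^2}\sum_{\nu,j}v_j^2\big(\psi_{\nu j}^2-\mathbb E\psi_\nu^2\big)+\frac1{N^2}\sum_\nu\sum_{j\ne k}\big(\psi_{\nu j}\psi_{\nu k}-\Lambda_\nu^2\big)v_jv_k\xi_j^\nu\xi_k^\nu+o(1).$$
By the second norm bound, the modulus of the first sum, averaged over $l$, is $O(N^{-2/5})$.

For the second sum, multiply its $l$-th copy by a sign and average over $l$. The result is multilinear in $v$, so it suffices to control at most $4^N$ choices of the signs and of $v\in\{-1,1\}^{N-1}$. For each choice it has the form $N^{-3}\sum_\nu Y_\nu$, where $Y_\nu$ is an off-diagonal quadratic form in $\xi^\nu$.

The coefficients of $Y_\nu$ depend only on the copies and on older patterns. By the first norm bound their Frobenius norm is at most $2b_\nu^2N^{8/5}$, and we set $Y_\nu=0$ when this fails. The Hanson-Wright moment bound [18], applied successively in $\nu$, gives
$$\mathbb E\exp\Big(cN^{-8/5}\sum_\nu Y_\nu\Big)\le e^{CN}.$$
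So $\sum_\nu Y_\nu\le CN^{13/5}$ except with probability $e^{-2N}$, which survives the union bound. The averaged modulus of the second sum is thus also $O(N^{-2/5})$.

For the second limit in (20), fix $\vartheta>0$ and let $n:=\lceil2/\vartheta^2\rceil$. By Azuma's inequality, a given signed sum of $n$ variables $a^l_\nu$ with distinct ages exceeds $n\vartheta$ with probability at most $e^{-n\vartheta^2N/2}\le e^{-N}$. Such sums are linear in $v$, so a union bound costs only $2^NN^{O(1)}$.

Hence, for every $v$, fewer than $n$ ages have $\max_l|a^l_\nu|>\vartheta$. For each age, $\sum_l(a_\nu^l)^2\le N^{1/5}$. Only $O(N^{1/5})$ copies can therefore fail. ∎

### A.5 Proof of Proposition 6

We follow the general plan of the cavity method [12], with additional estimates for the nonlinear modes. Here $\omega$ also denotes products of copies of the two reference states.

*Step 1: no stored pattern condenses.* Let $\Delta_\nu:=[\partial_\nu F-\Lambda_\nu]$. This matrix does not depend on $\xi^\nu$, and its norm is at most $N^{3/5}$ w.o.p. Let $\omega^\nu$ be the state obtained by replacing $J$ with $\mathbb E_{\xi^\nu}J=J-[s_\nu\partial_\nu F]$. The corresponding pair is admissible by Lemma 3(i), and it is independent of $\xi^\nu$.

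Apply Lemma 5 starting from $\omega^\nu$. W.o.p. one has $|E\bar\sigma|^2\le CN^{1/5}$ and $\|E\|_1\le C\sqrt N$, so $\mathrm{KL}(\omega|\omega^\nu)\le C\sqrt N$.

Let $v$ be a function of boundedly many replicas, with $|v|\le1$, which does not involve $\xi^\nu$. Then $\mathbb E\,\omega^\nu(e^{(v\cdot\xi^\nu)^2/4})\le2$. The Markov and entropy inequalities give $\omega((v\cdot\xi^\nu)^2)\le C\sqrt N$ w.o.p. In particular
$$\omega(m_\nu^2)\le CN^{-1/2},\qquad\omega(e_\nu^2)\le CN^{-13/10},\qquad e_\nu:=\frac{(\sigma\circ\sigma')^T\Delta_\nu(\xi^\nu\circ\sigma')}{N^2},\tag{21}$$
for any two replicas $\sigma,\sigma'$, equal or not. This proves the first claim. By (9), also $\mathbb E\,\omega(\max_{\nu\le N^2}|m_\nu|)\to0$.

*Step 2: self-averaging.* Consider two realizations of the disorder, both admissible and with $\|\Gamma\|\le C$, which differ only in the data of $\vartheta N$ neurons. The matrices $M(\zeta^a)$ and $\Gamma$ then differ only in those rows and columns. So the exponents differ by at most $C\sqrt\vartheta N$, and by (10) the means differ by at most $C\vartheta^{1/4}\sqrt N$.

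By (15), the empirical averages of Lipschitz functions of $(\zeta_i^a,\bar\sigma_i^a)_a$ therefore concentrate, and so do the numbers $\bar\sigma^{aT}\Gamma\bar\sigma^b/N$. Pass to a subsequence along which the empirical law and these numbers have deterministic limits.

Until Step 4 identifies them, let $\bar m$, $q^{ab}$ and $r^{ab}$ denote the limits of $\zeta^a\cdot\bar\sigma^a/N$, $\bar\sigma^a\cdot\bar\sigma^b/N$ and $\bar\sigma^{aT}\Gamma\bar\sigma^b/N$. Put $\bar q:=q^{11}=q^{22}$. By Lemma 4, $(\bar m,\bar q)$ is within $o_\epsilon(1)$ of $(m_\beta,m_\beta^2)$, so $Q:=\beta(1-\bar q)<1$. By (9), overlaps of distinct replicas converge to the $q^{ab}$.

*Step 3: the noise equation.* For deterministic weights $|w_\nu|\le C\Lambda_\nu$, define
$$\bar w:=\frac1N\sum_\nu w_\nu,\qquad U_w^{ab}:=\sum_\nu w_\nu\,\mathbb E\,\omega\big(m_\nu(\sigma)m_\nu(\sigma')\big),\qquad D_w:=\sum_\nu w_\nu\,\mathbb E\,\omega(m_\nu^2)-U_w^{aa},$$
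where $\sigma,\sigma'$ are independent samples from the states $a,b$. Note that $\sum_\nu\Lambda_\nu m_\nu^2\le\|\Xi\|\le C$ w.o.p.

Flipping $\xi_i^\nu$ changes the exponent by $-2\beta\xi_i^\nu\sigma_ik_i(\sigma)$, where
$$k_i(\sigma)=\Lambda_\nu m_\nu(\sigma)+N^{-1}\big(\Delta_\nu(\xi^\nu\circ\sigma)\big)_i+O(1/N),\qquad|k_i|\le1.$$
Put $Y:=\sigma_ik_i(\sigma)+\sigma'_ik_i(\sigma')$. Symmetrizing under this flip and expanding the exponential gives
$$\mathbb E\big[\xi_i^\nu\,\omega(\sigma_im_\nu(\sigma'))\big]=\mathbb E\,\omega\Big(\frac{\sigma_i\sigma_i'}N+\beta\sigma_im_\nu(\sigma')\big(Y-\omega(Y)\big)\Big),$$
up to an error at most $C\,\mathbb E\,\omega\big(|m_\nu(\sigma')|(Y^2+\omega(Y^2))+|Y|/N\big)$.

We multiply by $w_\nu/N$ and sum over $i$ and $\nu$. Since $N^{-1}\sum_ik_i^2\le C(\Lambda_\nu^2m_\nu^2+N^{-4/5})$, the total error is at most $C\,\mathbb E\,\omega(\max_\nu|m_\nu|)+CN^{-3/10}$, which tends to zero. The terms containing $\Delta_\nu$ have the form $\sum_\nu w_\nu\mathbb E\,\omega(m_\nu e_\nu)$. They vanish in the limit by (21) and Cauchy-Schwarz. What remains is
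$$U_w^{ab}=q^{ab}\bar w+QU^{ab}_{w\Lambda}+\beta q^{ab}D_{w\Lambda}+o(1).\tag{22}$$
The same computation with a single replica gives
$$D_w+U_w^{aa}=\bar w+QU^{aa}_{w\Lambda}+\beta D_{w\Lambda}+o(1).$$
Subtracting (22) at $a=b$ yields $D_{w(1-Q\Lambda)}=(1-\bar q)\bar w+o(1)$. We insert this into (22) with $w=\Lambda^2/(1-Q\Lambda)$ and obtain
$$U^{ab}_{\Lambda^2}=\frac{q^{ab}}N\sum_\nu\frac{\Lambda_\nu^2}{(1-Q\Lambda_\nu)^2}+o(1),\qquad\text{that is,}\qquad r^{ab}=\mathcal R\,q^{ab}.\tag{23}$$

*Step 4: the neuron equations.* Let $\tilde\omega$ be the state obtained by setting the last row and column of $M(\zeta^a)$ to zero, and let $\tilde\sigma$ be its mean. This changes the matrix by at most $3A$ in norm, so the pair is admissible w.o.p. It does not depend on $x$. The exponent changes by $O(L)$, so $|\tilde\sigma-\bar\sigma^a|^2=O(\sqrt N)$ by (10). The small overlaps of Step 1 and the limits of Step 2 thus carry over to the cavity states.

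By Lemma 4, under $\tilde\omega$ the last spin is uniform and independent of the others, up to an exponentially small error. Hence
$$\bar\sigma^a_N=\frac{\tilde\omega\big(\sinh\beta(W(\sigma)+\zeta^a_Nm)\big)}{\tilde\omega\big(\cosh\beta(W(\sigma)+\zeta^a_Nm)\big)}+o(1).$$
The coefficient vector of $W$ has norm at most $A$. By (9), $\dot W:=W(\sigma-\tilde\sigma)$ has bounded exponential moments, and $m$ may be replaced by $\bar m$.

For two replicas, $(\sigma-\tilde\sigma)^T\Gamma(\sigma'-\tilde\sigma)/N\to0$ because the covariance is bounded. Apply Lemma 10 to linear combinations of these two vectors, dropping their last coordinate. Given the replicas, their two values of $\dot W$ are then asymptotically independent centered Gaussians. So $\mathbb E[\tilde\omega(\varphi(\dot W))^2]\to0$ for every bounded continuous odd $\varphi$.

By uniform integrability, $\tilde\omega(e^{\beta\dot W})-\tilde\omega(e^{-\beta\dot W})\to0$ in probability. Both terms are at least one by Jensen's inequality. Therefore
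$$\bar\sigma_N^a=\tanh\beta\big(\bar m\zeta_N^a+W(\tilde\sigma)\big)+o(1).$$

By Lemma 10 again, the two fields $\beta W(\tilde\sigma)$, for $a=1,2$, converge to a centered Gaussian pair with covariances $\beta^2r^{ab}$, independent of $(\zeta_N^1,\zeta_N^2)$. Since the neurons are exchangeable, this identifies the limiting empirical law. Its moments, together with (23), give (6) and (11). Their solutions are unique in the relevant neighborhood, so the limit does not depend on the subsequence. ∎
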